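# Sharp fast rates for pairwise clustering under a Rand margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the within cluster point scatter over all measurable partitions with at most $K$ cells, for a known bounded dissimilarity and an unknown atomless distribution. We suppose that the Rand distance from every such partition to an optimal one is at most $\kappa$ times the $\alpha$-th power of its excess risk. For finite classes of partitions, a condition of this type is known to yield the rate $n^{-1/(2-\alpha)}$. We determine how far this exponent can be improved. For fixed $K$ and large enough $\kappa$, the minimax expected excess risk, in the worst case over dissimilarities, has exact order $(\log n/n)^{1/(2-2\alpha)}$ if $0<\alpha\le 1/2$ and $n^{-1/(2-2\alpha)}$ if $1/2<\alpha<1$. It decays exponentially if $\alpha=1$. A single rule attains these rates, without knowing $\alpha$ or $\kappa$ and without any complexity assumption. In the worst case over $K$, the rate is $n^{-1/(2-\alpha)}$ up to a polylogarithmic factor.

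*AMS subject classifications:* 62H30, 62C20, 68Q32.

*Keywords:* Cluster analysis; U-statistic; Rand distance; Fast rates; Minimax lower bound.

## 1. Introduction

A partition of a feature space can be scored by the average dissimilarity between observations that it places together. The empirical score is a U-statistic of degree two. Building on this fact and on the analysis of ranking in [10], Clémençon [9] developed a statistical theory of pairwise clustering. Empirical minimizers have excess risk $O_{\mathbb P}(n^{-1/2})$, plus a bias term, when the candidate cells have controlled complexity. Theorem 4 of [9] gives the faster rate $(\log N/n)^{1/(2-\alpha)}$ for a class of $N$ partitions containing the optimum, provided that their disagreement with the optimum is bounded by a multiple of the $\alpha$-th power of their excess risk. This rate is never faster than $1/n$, and no lower bound accompanies it. Other fast rates rest on covering number assumptions [12] or on the special form of the $K$-means criterion [1].

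Recent work on Max-Cut shows that the slow rate needs no complexity assumption. Bender and Krauthgamer [6], Bei and Wu [5] and He [11] proved that $n$ sampled vertices determine the normalized optimum of a dense graph within $O(n^{-1/2})$. The first two papers treat any fixed number of parts, and [6] also recovers a cut, using the edges between the sample and all other vertices. These bounds do not exploit the stability of the optimum, which is the source of fast rates.

Here we obtain the fast rates for the class of *all* partitions with at most $K$ cells, so that there is no bias term. We assume that the distribution is atomless and that the condition of [9], integrated into a bound on the Rand distance, holds over this class. The minimax rates are as follows, for a large enough constant in the condition.

| | $0<\alpha\le 1/2$ | $1/2<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|
| Fixed $K$ | $(\log n/n)^{1/(2-2\alpha)}$ | $n^{-1/(2-2\alpha)}$ | $\exp(-\Theta(n))$ |
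| Worst $K$, up to logarithms | $n^{-1/(2-\alpha)}$ | $n^{-1/(2-\alpha)}$ | $n^{-1}$ |

Thus the exponent of [9] can be improved for each fixed $K$ and each $\alpha>0$, and it is exactly the best one that holds uniformly in $K$. The logarithm in the first row is necessary up to and including $\alpha=1/2$, and disappears beyond that value.

The main difficulty is that the condition concerns partitions of the population, while the statistician optimizes over labellings of the sample. Over all partitions, no uniform law of large numbers connects the two. We show that the sample nevertheless inherits the condition, up to a remainder small enough to permit rates faster than $1/n$.

Several ingredients come from earlier work. Our rule is built on the greedy extension of Mathieu and Schudy [14]. Symmetrization over a domain enlarged by the ghost sample, followed by contraction, is used in [6]; see also [5]. We localize that argument with an offset term, in the spirit of [13]. Rates faster than $1/n$ were found for plug-in classifiers by Audibert and Tsybakov [2]. Our second lower bound adapts the independent copies construction of [4, 9].

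Section 2 gives the framework and Section 3 the lower bounds. Section 4 describes the rule and its risk bounds, from which Section 5 derives the rates. The proofs are in the Appendix.

## 2. Theoretical background

### 2.1. Setup and notations

Let $X,X',X_1,X_2,\dots$ be independent, with common distribution $\mu$ on a standard Borel space $\mathcal X$. Unless stated otherwise, $\mu$ has no atoms. A *dissimilarity* is a symmetric Borel function $D:\mathcal X^2\to[0,1]$ vanishing exactly on the diagonal.

For $K\ge2$, we identify partitions with at most $K$ cells with measurable labellings $f:\mathcal X\to[K]=\{1,\dots,K\}$, and put $\Phi_f(x,y)=\mathbb I\{f(x)=f(y)\}$. The clustering risk is
$$W(f)=\mathbb E[D(X,X')\Phi_f(X,X')].$$
We suppose that it has a minimizer $f^*$, with cells $\mathcal C_k=\{f^*=k\}$, and write $\Phi^*=\Phi_{f^*}$ and $\Lambda(f)=W(f)-W(f^*)$. A *rule* produces a labelling $\hat f_n$ from $D$, $K$ and $X_1,\dots,X_n$, possibly with auxiliary randomness. The letters $C,c$ denote positive constants that may change from line to line.

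### 2.2. The Rand margin condition

For a measurable weight $v:\mathcal X\to[0,1]$, set
$$d_v(f)=\mathbb E\big[v(X)v(X')\,\mathbb I\{\Phi_f(X,X')\ne\Phi^*(X,X')\}\big].$$
Then $d_1(f)$ is the Rand distance between $f$ and $f^*$. Let $\alpha\in(0,1]$ and $\kappa\ge1$.

**Condition $\mathbf R(\alpha,\kappa)$.** *Every measurable $f:\mathcal X\to[K]$ satisfies $d_1(f)\le\kappa\Lambda(f)^\alpha$.*

This is a quantitative form of approximation stability [3]. The object of study is
$$\mathcal M_n(K,\alpha,\kappa)=\sup_{(\mathcal X,D)}\ \inf_{\hat f_n}\ \sup_\mu\ \mathbb E\Lambda(\hat f_n),$$
where $\mu$ ranges over the atomless distributions satisfying $\mathbf R(\alpha,\kappa)$.

**Remark 1** (*Relation to* $\mathbf{FR}(\alpha)$). Condition (14) of [9] bounds $\mathbb P\{\Phi_f(x,X)\ne\Phi^*(x,X)\}$ by $\kappa\Lambda(f)^\alpha$ at every $x$, for $f$ in a given class. It cannot hold over all partitions, since relabelling one point leaves the risk unchanged. Its integrated form suffices for the variance bound behind Theorem 4 of [9]. Our condition is therefore weaker for each $f$, but is imposed on more partitions. Under $\mathbf R(\alpha,\kappa)$, the argument of [9] gives $(\log N/n)^{1/(2-\alpha)}$ if one is supplied with $N$ candidates that include $f^*$. The rule below receives no such list.

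## 3. Minimax lower bounds

Define
$$\rho_n(\alpha)=\begin{cases}(\log n/n)^{1/(2-2\alpha)},&0<\alpha\le1/2,\\ n^{-1/(2-2\alpha)},&1/2<\alpha<1.\end{cases}$$

**Theorem 1** (*Fixed number of cells*). *Let $K\ge2$ and $\kappa\ge24K^4$. There is $c=c(K,\alpha)>0$ such that, for all large $n$,*
$$\mathcal M_n(K,\alpha,\kappa)\ge c\,\rho_n(\alpha)\quad(0<\alpha<1),\qquad \mathcal M_n(K,1,\kappa)\ge c\,2^{-n}.$$
*The same holds if $D$ is required to be a metric.*

In the construction, exactly one of $M$ small blocks should change cell, and one has to find which. Moving many blocks, of total mass $b$, costs about $b^2$. This quadratic cost is enough to satisfy the margin condition when $\alpha\le1/2$. In that range $M$ can be a power of $n$, which produces the logarithm.

**Theorem 2** (*Growing number of cells*). *Let $\alpha\in(0,1]$, $\kappa\ge450$ and $K_n=2\lceil n^{\alpha/(2-\alpha)}/2\rceil$. For a universal $c>0$ and all $n\ge1$,*
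$$\mathcal M_n(K_n,\alpha,\kappa)\ge c\,n^{-1/(2-\alpha)}.$$

## 4. Localized bounds for the excess risk

### 4.1. The clustering rule

For a symmetric kernel $Q$ and labels $\sigma\in[K]^t$, let
$$U_t^Q(\sigma)=\binom t2^{-1}\sum_{i<j\le t}Q(X_i,X_j)\mathbb I\{\sigma_i=\sigma_j\},\qquad H^Q_\sigma(x,l)=\frac1t\sum_{i\le t}Q(x,X_i)\mathbb I\{\sigma_i=l\}.$$
Take $n\ge6$ and $m=\lfloor n/3\rfloor$. The rule has three steps, with ties broken lexicographically.

1. Choose labels $(\hat\sigma_1,\dots,\hat\sigma_m)$ minimizing $U_m^D$.
2. For $j=m+1,\dots,2m$, let $g_j(x)$ minimize $l\mapsto H^D_{(\hat\sigma_1,\dots,\hat\sigma_{j-1})}(x,l)$, and set $\hat\sigma_j=g_j(X_j)$.
3. Identify $\mathcal X$ with a Borel subset of $[0,1]$, and cut $[0,1]$ into intervals at $X_{2m+1},\dots,X_{3m}$. On each interval independently, let $\hat f_n$ coincide with a uniformly chosen function among $g_{m+1},\dots,g_{2m}$.

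The last step turns a mixture of the greedy labellings into a partition. The risk of the rule is controlled by
$$\Psi_v(\lambda)=\sup_f\{\lambda d_v(f)-\Lambda(f)\}.$$

**Theorem 3.** *Let $\mu$ be atomless with an optimal labelling $f^*$, and let $\lambda\in(0,1]$.*

(a) *If $\int_{\mathcal C_k}v\,d\mu\ge\tau>0$ for all $k\in[K]$, then, with $C,c$ depending only on $\tau$,*
$$\mathbb E\Lambda(\hat f_n)\le C\Big\{\Psi_v(\lambda)+\frac1{\sqrt n}\int\exp(-cn\lambda^2v^2)\,d\mu\Big\}.$$

(b) *If $K\le n$, then, with a universal $C$,*
$$\mathbb E\Lambda(\hat f_n)\le C\Big\{\Psi_1(\lambda)+\frac{\log^6n}{\lambda n}\Big\}.$$

The rule uses neither $\lambda$ nor $v$, so both may be chosen as functions of $\mu$.

### 4.2. Transferring the margin condition to the sample

Write $\sigma_i^*=f^*(X_i)$ and let
$$\hat d_t(\sigma)=\binom t2^{-1}\sum_{i<j\le t}v(X_i)v(X_j)\big|\mathbb I\{\sigma_i=\sigma_j\}-\Phi^*(X_i,X_j)\big|,$$
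$$G_t^Q(\sigma)=\int\min_lH_\sigma^Q(x,l)\,\mu(dx)-U_t^Q(\sigma).$$
Suppose that $\sigma$ depends only on $X_1,\dots,X_t$, and let $\sigma^+$ extend it by a label minimizing $H^Q_\sigma(X_{t+1},\cdot)$. Counting the new pairs gives
$$\mathbb EU_{t+1}^Q(\sigma^+)=\mathbb EU_t^Q(\sigma)+\frac2{t+1}\mathbb EG_t^Q(\sigma).\tag{1}$$
The drift in (1) is measured by
$$\Gamma_t(\eta)=\sup_{|Q|\le2}\mathbb E\max_{\sigma\in[K]^t}\{G_t^Q(\sigma)-\eta\hat d_t(\sigma)\}\ \ge0.$$

**Lemma 1** (*Offset deviations*). *Let $t\ge2$ and $\eta\in(0,1]$.*

(a) *Under the assumption of Theorem 3(a), $\Gamma_t(\eta)\le Ct^{-1/2}\int\exp(-ct\eta^2v^2)\,d\mu$, with $C,c$ depending only on $\tau$.*

(b) *If $v\equiv1$, then $\Gamma_t(\eta)\le C\log^6(Kt)/(\eta t)$, with $C$ universal.*

The empirical counterpart of $\Psi_v(\lambda)$ is
$$R_t(\lambda)=\mathbb E\max_\sigma\{\lambda\hat d_t(\sigma)-U_t^D(\sigma)+U_t^D(\sigma^*)\}.$$
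It is nonnegative and nondecreasing in $\lambda$. Averaging over subsamples shows that it is nonincreasing in $t$. Put
$$\eta_t=\eta\sqrt{m/t},\qquad\overline\Gamma=\sum_{t\ge m}\frac{2\Gamma_t(\eta_t)}{t+1}.$$

**Lemma 2** (*Transfer*). *For $0<\eta\le1/8$, we have $R_m(4\eta)\le\Psi_v(8\eta)+\overline\Gamma$.*

The proof absorbs the Rand term into the dissimilarity. The result is an additive perturbation of $D$, reminiscent of those in [7], and its size is allowed to grow as observations are added.

## 5. Exact rates of convergence

**Theorem 4.** *Let $\alpha\in(0,1]$, $\kappa\ge1$ and $n\ge6$.*

(a) *For every $D$ and every atomless $\mu$ satisfying $\mathbf R(\alpha,\kappa)$, the rule of Section 4.1 satisfies*
$$\mathbb E\Lambda(\hat f_n)\le C\rho_n(\alpha)\quad(\alpha<1),\qquad\mathbb E\Lambda(\hat f_n)\le C\exp(-cn)\quad(\alpha=1),$$
*where $C,c$ depend only on $K,\alpha,\kappa$.*

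(b) *With $C$ depending only on $\alpha,\kappa$,*
$$\sup_{K\ge2}\mathcal M_n(K,\alpha,\kappa)\le C(\log^6n/n)^{1/(2-\alpha)}.$$

Together with Theorems 1 and 2, this proves the first row of the table in Section 1 for $\kappa\ge24K^4$ and the second row for $\kappa\ge450$.

**Remark 2** (*Atoms*). The absence of atoms cannot be dropped from part (a). For $K=3$, $0<\alpha<1$ and a universal $\kappa$, distributions on four points that satisfy $\mathbf R(\alpha,\kappa)$ force an excess risk of order $n^{-2/(4-3\alpha)}$, which is larger than $\rho_n(\alpha)$. The example follows the proof of Theorem 2.

**Remark 3** (*Computation*). As in [9], the results are statistical. Step 1 is an exact combinatorial minimization, and we make no claim about efficient algorithms.

## 6. Conclusion

For atomless distributions, a Rand margin condition over all partitions yields fast rates without any restriction on the shape of the cells. The optimal exponent is $1/(2-2\alpha)$ for fixed $K$ and $\alpha<1$, and it is $1/(2-\alpha)$ uniformly in $K$. The logarithmic factor is exact in the first case. We have not determined it in the second case, nor the joint dependence on $K$ and $n$ between the two regimes.

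## Appendix. Technical proofs

We use the inequalities of Fano and Pinsker [16], and standard concentration and chaining bounds [8].

### Proof of Theorem 1

*Parameters.* For $\alpha<1$, take $M=\lceil n^{\alpha/4}\rceil$ if $\alpha\le1/2$ and $M=16$ otherwise, and set
$$\theta=\sqrt{\frac{\log M}{4n}},\qquad a=\Big(\frac{\theta}{16K}\Big)^{\alpha/(1-\alpha)}.$$
For $\alpha=1$, take $M=16$, $\theta=1/2$ and $a=1/(128K^4)$. In all cases $M\ge16$, $\theta\le1/2$ and $Ma\le1/(8K^4)$ for large $n$.

*Distributions.* The space consists of disjoint copies of $[0,1]$: anchors $A_1,\dots,A_K$ and small blocks $B_1,\dots,B_M$. Let $\mu_0$ be uniform on each piece, with $\mu_0(B_i)=a$ and $\mu_0(A_k)=p_k$, where
$$p_1=1/K-(M-1)a,\qquad p_2=1/K-a,\qquad p_k=1/K\quad(k\ge3).$$
Let $\chi_1,\dots,\chi_M$ be Rademacher functions on $A_1$, extended by zero, and put $d\mu_j=(1+\theta\chi_j)\,d\mu_0$. Set $u=p_1\theta/8\ge\theta/(16K)$.

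*Dissimilarity.* Let $D_0$ be symmetric and vanish within each piece. For $x\in B_i$, put
$$D_0(x,y)=\frac{1+\chi_i(y)}4\quad(y\in A_1),\qquad D_0(x,y)=\frac{p_1/4+(M-1)a+u}{p_2}\le1\quad(y\in A_2).$$
Between any other two distinct pieces, put $D_0=1$. The function $D(x,y)=(\mathbb I\{x\ne y\}+D_0(x,y))/2$ lies in $[1/2,1]$ off the diagonal, so it is a metric.

Let $f_j$ give label $k$ to $A_k$, label $2$ to $B_j$, and label $1$ to the other small blocks. Work under $\mu_j$, and denote by $W_0$ the risk for $D_0$. We have $2W(f)=W_0(f)+\sum_l\mu_j\{f=l\}^2$, and all cells of $f_j$ have mass $1/K$. Hence
$$2\{W(f)-W(f_j)\}\ge W_0(f)-W_0(f_j).$$
We bound the right side by modifying $f$ in three stages.

*Stage 1.* The most frequent label of each anchor covers mass at least $1/(2K^2)$ of it. If these $K$ labels are distinct, rename them $1,\dots,K$ in order; otherwise keep the names. Let $e$ be the anchor mass on which $f\ne f_j$. Pairs of anchor points contribute at least $e/(2K^2)$ to $W_0(f)$ in the first case, and at least $1/(2K^4)$ in the second. Resetting the anchors to $f_j$ removes this contribution and adds at most $2eMa$. So $W_0$ decreases by at least $e/(4K^4)$.

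*Stage 2.* Let $e'$ be the mass of points in small blocks whose label is at least $3$. Giving them label $1$ decreases $W_0$ by at least $2e'(1/K-p_1/2-Ma)\ge e'/(4K^4)$.

*Stage 3.* Let $b_i$ be the mass of $B_i$ with label $2$. The mean dissimilarity from $B_i$ to $A_1$ is $(1+\theta\mathbb I\{i=j\})/4$. Expanding, the remaining risk equals a constant plus
$$2u\sum_{i\ne j}b_i-2ub_j+2\sum_{i\ne i'}b_ib_{i'}.$$
With $b=a-b_j+\sum_{i\ne j}b_i$, we conclude that $f_j$ is optimal and
$$\Lambda(f)\ge\frac{e+e'}{8K^4}+ub+\sum_{i\ne i'}b_ib_{i'},\qquad\mu_j\{f\ne f_j\}\le e+e'+b.\tag{2}$$

*The margin condition.* We have $d_1(f)\le2(e+e'+b)$ and $e+e'\le8K^4\Lambda(f)^\alpha$. There are three cases for $b$.

- If $\alpha=1$, then $b\le32K\Lambda(f)$.
- If $\alpha<1$ and $b\le16a$, then $a^{1-\alpha}\le u^\alpha$ gives $b\le16(ub)^\alpha\le16\Lambda(f)^\alpha$.
- If $b>16a$, then $M>16$ and so $\alpha\le1/2$. Here $\sum_{i\ne i'}b_ib_{i'}\ge(b-a)(b-2a)\ge b^2/2$, whence $b\le\sqrt2\Lambda(f)^\alpha$.

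Thus every $\mu_j$, $1\le j\le M$, satisfies $\mathbf R(\alpha,24K^4)$.

*Testing.* Put $\varepsilon=ua/(32K^4)$. If $\Lambda(f)<\varepsilon$ under $\mu_j$, then (2) and $\mu_0\le2\mu_j$ show that a relabelling of $f$ differs from $f_j$ on $\mu_0$-mass less than $a$. Distinct $f_j$'s differ on $\mu_0$-mass at least $2a$ under every relabelling. So a given $f$ has this property for at most one $j$.

If $\alpha<1$, then $\mathrm{KL}(\mu_j^{\otimes n}\|\mu_0^{\otimes n})\le n\theta^2=(\log M)/4$. By Fano's inequality, any rule has excess risk at least $\varepsilon$, under some $\mu_j$, with probability at least $3/4-\log2/\log M\ge1/2$. Since $\varepsilon\asymp\theta^{1/(1-\alpha)}\asymp\rho_n(\alpha)$, the claim follows.

If $\alpha=1$, run the rule on a sample from $\mu_0$. For some $j$, its output has $\mu_j$-excess risk at least $\varepsilon$ with probability at least $1/2$. Conclude by $\mu_j^{\otimes n}\ge2^{-n}\mu_0^{\otimes n}$. □

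### Proof of Theorem 2

Write $K=K_n$, $a=2/(3K)$ and $\theta=\frac14\sqrt{K/n}\le\frac12$. For $i\le K/2$, take three copies of $[0,1]$: two anchors $A_i^+,A_i^-$ and a block $B_i$. The distributions are uniform on each of these $3K/2$ blocks. Each $B_i$ has mass $a$. An unknown sign determines which of $A_i^\pm$ is *light*, with mass $a(1-\theta)$, and which is *heavy*, with mass $a(1+\theta)$.

Set $D=1/10$ between $B_i$ and $A_i^\pm$, and $D=1$ between any other two distinct blocks. Between distinct points of one block, set $D=\theta/45$. Let $f^*$ give distinct labels to the anchors and attach each $B_i$ to its light anchor.

Given $f$, let $f_S\in\mathbb R^K$ be its label distribution on the block $S$. Draw one label from $f_S$ for each block, independently, and write $\mathbf E$ for the corresponding expectation. Define:

- $N_1$, the number of $B_i$ sharing a label with their heavy anchor;
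- $N_2$, the number of unordered pairs of blocks at dissimilarity $1$ sharing a label;
- $N_3$, the number of $B_i$ separated from their light anchor.

At least $K/2$ pairs of blocks share a label, so $N_3\le N_1+N_2$. Put $N=\mathbf E(N_1+N_2)$ and $s=\sum_S(1-\|f_S\|_2^2)$.

The sum of the $K$ anchor vectors has squared norm at least $K$, so the anchors contribute at most $2\mathbf EN_2$ to $s$. Since $1-\|f_S\|_2^2\le2(1-\|f_S\|_\infty)$, the $B_i$ contribute at most $2\mathbf EN_3$. Hence $s\le4N$, and
$$\begin{aligned}W(f)-W(f^*)&\ge2a^2\,\mathbf E\Big[\frac{1+\theta}{10}N_1+(1-\theta)^2N_2-\frac{1-\theta}{10}N_3\Big]-\frac\theta{45}\Big(\frac{3a}2\Big)^2s\\&\ge\frac{a^2}5\mathbf E[\theta N_1+N_2].\end{aligned}\tag{3}$$
In particular, $f^*$ is optimal. Moreover,
$$d_1(f)\le(3a/2)^2\{2\mathbf E(N_1+N_2+N_3)+s\}\le18a^2N.$$
By (3), $a^2\mathbf EN_2\le5\Lambda(f)$. Using also $N_1\le K/2$ and $K\ge n^{\alpha/(2-\alpha)}$,
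$$a^2\mathbf EN_1\le\min\{5\Lambda(f)/\theta,\,1/K\}\le5\Lambda(f)^\alpha\theta^{-\alpha}K^{\alpha-1}\le20\Lambda(f)^\alpha.$$
So $\mathbf R(\alpha,450)$ holds.

From $f$, guess that the light anchor is the one maximizing $\langle f_{B_i},f_{A_i^\pm}\rangle$. Each wrong guess contributes at least $1$ to $\mathbf E(N_1+N_3)\le2N$. By (3), $\Lambda(f)$ is at least $a^2\theta/10$ times the number of wrong guesses.

Two sample distributions differing in one sign have Kullback divergence at most $8na\theta^2=1/3$, hence total variation distance at most $1/2$. Under uniformly random signs, each guess is therefore wrong with probability at least $1/4$. The average excess risk is at least $a^2\theta K/80=1/(720\sqrt{Kn})$. Since $K\le3n^{\alpha/(2-\alpha)}$, the theorem follows. □

*The example of Remark 2.* Use a single triple $A^+,A^-,B$, now made of atoms, with $a=n^{-\alpha/(4-3\alpha)}$, $\theta=1/(4\sqrt{na})$ and $n$ large. Add a fourth atom of mass $1-3a$, at dissimilarity $1$ from the others, and take $K=3$. If the fourth atom is not alone in its cell, then $\Lambda\ge ca$ and $d_1\le Ca$. Every other nonoptimal partition has $\Lambda\ge c\theta a^2$ and $d_1\le Ca^2$. As $(\theta a^2)^\alpha\asymp a^2$, the margin condition holds. The two signs have different optima, and their sample distributions have divergence at most $1/2$. The minimax risk is thus at least $c\theta a^2\asymp n^{-2/(4-3\alpha)}$.

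### Two auxiliary facts

**Lemma 3.** *Let $\nu$ be a finite measure and let $f,g$ be labellings with $\nu\{g=k\}\ge\tau$ for all $k\in[K]$. Some permutation $\pi$ satisfies*
$$\nu\{f\ne\pi\circ g\}\le(2/\tau)\,\nu^{\otimes2}\{\Phi_f\ne\Phi_g\}.$$

**Proof.** Let $a_{kl}=\nu\{g=k,f=l\}$, with row sums $r_k$ and column sums $s_l$. Then
$$\nu^{\otimes2}\{\Phi_f\ne\Phi_g\}=\sum_{k,l}a_{kl}(r_k+s_l-2a_{kl}).$$
The pairs with $a_{kl}>\max(r_k,s_l)/2$ form a partial matching, which we extend to $\pi$. For every other pair, $r_k+s_l-2a_{kl}\ge\max(r_k,s_l)-a_{kl}\ge\tau/2$. □

Next, integrating the tail shows that, for $w\ge0$,
$$\mathbb P\{\zeta>s\}\le C\exp(-cts^2)\ \ \forall s>0\quad\Longrightarrow\quad\mathbb E(\zeta-w)_+\le C't^{-1/2}\exp(-ctw^2).\tag{4}$$
This applies in particular to constants $\zeta=O(1/t)$.

In proving parts (a) of Lemma 1 and Theorem 3, we write $\mathcal E_t$ for any quantity bounded by $Ct^{-1/2}\int\exp(-ct\eta^2v^2)\,d\mu$, with $C,c$ depending only on $\tau$. Note that $K\le1/\tau$. By Chernoff's bound, the event
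$$\Omega_t=\Big\{\frac1t\sum_{i\le t}v(X_i)\mathbb I\{X_i\in\mathcal C_k\}\ge\frac\tau2\ \text{ for all }k\Big\}$$
satisfies $\mathbb P(\Omega_t^c)\le K\exp(-t\tau/8)\le\mathcal E_t$.

### Proof of Lemma 1

Fix $Q$ and drop it from the notation. Since $\mu$ is atomless, we may set $Q(x,x)=0$. Let $X_1',\dots,X_t'$ be an independent ghost sample. Write $\mu_t,\mu_t'$ for the two empirical measures and $\mathcal Y$ for the set of all $2t$ points. Both parts use the identity
$$\mathbb E\int H_{\sigma^*}(x,f^*(x))\,\mu(dx)=\mathbb EU_t(\sigma^*).\tag{5}$$

**Part (a).** Put $w=\tau\eta v/16$ and $p(\sigma)=t^{-1}\sum_iw(X_i)\mathbb I\{\sigma_i\ne\sigma_i^*\}$. On $\Omega_t$, Lemma 3 provides a relabelling of any $\sigma$ for which $4p(\sigma)\le\eta\hat d_t(\sigma)$. As $G_t$ is invariant under relabelling and $|G_t|\le4$, it suffices to show that
$$\mathbb E\max_\sigma\{G_t(\sigma)-4p(\sigma)\}\le\mathcal E_t.$$

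We first replace $H_{\sigma^*}$ by its mean $h(x,l)=\int_{\mathcal C_l}Q(x,y)\,\mu(dy)$. Define
$$u_\sigma=H_\sigma-H_{\sigma^*},\qquad\zeta(x)=2\max_l|H_{\sigma^*}(x,l)-h(x,l)|,$$
$$\psi_\sigma(x)=\min_l\big\{h(x,l)-h(x,f^*(x))+u_\sigma(x,l)+w(x)\mathbb I\{l\ne f^*(x)\}\big\}.$$
The quantity $H_\sigma(x,l)-H_{\sigma^*}(x,f^*(x))$ differs from $h(x,l)-h(x,f^*(x))+u_\sigma(x,l)$ by at most $\zeta(x)\mathbb I\{l\ne f^*(x)\}$. Consequently,
$$\min_lH_\sigma(x,l)-H_{\sigma^*}(x,f^*(x))\le\psi_\sigma(x)+(\zeta-w)_+(x),$$
$$H_\sigma(x,l)-H_{\sigma^*}(x,f^*(x))\ge\psi_\sigma(x)-2w(x)\mathbb I\{l\ne f^*(x)\}-(\zeta-w)_+(x).$$

Integrate the first inequality against $\mu$, and average the second over $(x,l)=(X_i,\sigma_i)$. The left side of the second becomes $(1-1/t)\{U_t(\sigma)-U_t(\sigma^*)\}$, and
$$\frac1t|U_t(\sigma)-U_t(\sigma^*)|\le\frac4{t^2}\#\{i:\sigma_i\ne\sigma^*_i\}\le p(\sigma)+\mu_t(4/t-w)_+.$$
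By Hoeffding's inequality, $\zeta(x)$ has the tail required in (4). So does $\zeta(X_i)$ conditionally on $X_i$, since only one summand is affected. Using (5), we obtain
$$\mathbb E\max_\sigma\{G_t(\sigma)-4p(\sigma)\}\le\mathbb E\max_\sigma\{(\mu-\mu_t)\psi_\sigma-p(\sigma)\}+\mathcal E_t.\tag{6}$$

By Jensen's inequality, we may replace $\mu-\mu_t$ by $\mu'_t-\mu_t$. We then enlarge the maximum to all labellings $\sigma$ of $\mathcal Y$, with
$$u_\sigma(x,l)=\frac1t\sum_{y\in\mathcal Y}Q(x,y)\big(\mathbb I\{\sigma(y)=l\}-\mathbb I\{f^*(y)=l\}\big),\qquad p(\sigma)=\frac1t\sum_{y\in\mathcal Y}w(y)\mathbb I\{\sigma(y)\ne f^*(y)\}.$$
The original labellings are those that agree with $f^*$ on the ghost sample. The enlarged family is invariant under the swaps $X_i\leftrightarrow X_i'$. Symmetrization, followed by Jensen's inequality to pass from signs to independent standard Gaussians $\gamma_i$, bounds the expectation on the right of (6) by
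$$\mathbb E\max_\sigma\Big\{\frac{\sqrt{2\pi}}t\sum_i\gamma_i\psi_\sigma(X_i)-p(\sigma)\Big\}.$$

We now use the Sudakov–Fernique inequality with offsets [17]. If $(Z_\sigma)$ and $(Z'_\sigma)$ are finite centered Gaussian families with $\mathbb E(Z_\sigma-Z_{\sigma'})^2\le\mathbb E(Z'_\sigma-Z'_{\sigma'})^2$ for all $\sigma,\sigma'$, then $\mathbb E\max(Z_\sigma+a_\sigma)\le\mathbb E\max(Z'_\sigma+a_\sigma)$ for all real $a_\sigma$. Here
$$|\psi_\sigma(x)-\psi_{\sigma'}(x)|\le\|u_\sigma(x,\cdot)-u_{\sigma'}(x,\cdot)\|_2.$$
Conditionally on the points, we may therefore replace $\gamma_i\psi_\sigma(X_i)$ by $\sum_l\gamma_{il}u_\sigma(X_i,l)$, with independent standard Gaussians $\gamma_{il}$.

The maximum now splits over $y\in\mathcal Y$, and is at most
$$\frac1t\sum_{y\in\mathcal Y}\Big(2\max_l\Big|\frac{\sqrt{2\pi}}t\sum_i\gamma_{il}Q(X_i,y)\Big|-w(y)\Big)_+.$$
Each Gaussian sum has conditional variance at most $8\pi/t$. By (4), the expectation is at most $\mathcal E_t$.

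**Part (b).** Put $L=\log(Kt)$ and $P=(\mu_t+\mu_t')/2$. Let $\omega$ range over the labelled $t$-element subsets of $\mathcal Y$. Suppressing $\omega$ from the notation, define
$$z(x,l)=\frac1t\sum_{y\in\omega}Q(x,y)\big(\mathbb I\{\omega(y)=l\}-\Phi^*(x,y)\big),\qquad\delta(x,l)=\frac1t\sum_{y\in\omega}\big|\mathbb I\{\omega(y)=l\}-\Phi^*(x,y)\big|.$$
For $s\in[0,1]$, let $\psi_s(x)=\min_l\{z(x,l)+s\delta(x,l)\}$, and let $\delta_s(x)$ be the value of $\delta(x,l)$ at the first minimizer. Comparing minimizers gives
$$|\psi_s|\le3\delta_s,\qquad(s'-s)\delta_{s'}\le\psi_{s'}-\psi_s\le(s'-s)\delta_s\quad(s<s').\tag{7}$$

When $\omega$ is the original sample labelled by $\sigma$, we have
$$\min_lH_\sigma(x,l)=\psi_0(x)+H_{\sigma^*}(x,f^*(x)),\qquad U_t(\sigma)-U_t(\sigma^*)+\eta\hat d_t(\sigma)\ge\mu_t\psi_\eta-2/t.$$
By (5) and Jensen's inequality, it suffices to bound $\mathbb E\max_\omega(\mu_t'\psi_0-\mu_t\psi_\eta)$.

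*Localization.* Let $J=\lceil\log_2(2t)\rceil$ and consider the grid $\{j\eta/J:0\le j\le J\}$. The function $\varrho(s)=P\delta_s+1/t$ is nonincreasing by (7), with values in $[1/t,2]$. So there are consecutive grid points $s<s'$ with $\varrho(s)\le2\varrho(s')$. Let $r$ be the least power of two with $r\ge\varrho(s)$. Then $\varrho(s')\ge r/4$.

Let $\mathcal F_r$ consist of zero and of all the functions $\psi_s$, over all $\omega$ and all grid points $s$, for which $P\delta_s\le r$. Put $S_r=\max_{\psi\in\mathcal F_r}|(\mu_t'-\mu_t)\psi|$. By (7),
$$\begin{aligned}\mu_t'\psi_0-\mu_t\psi_\eta&\le\mu'_t\psi_s-\mu_t\psi_{s'}=\tfrac12(\mu_t'-\mu_t)(\psi_s+\psi_{s'})-P(\psi_{s'}-\psi_s)\\&\le S_r-\frac{\eta r}{4J}+\frac1t\le\frac{JS_r^2}{\eta r}+\frac1t.\end{aligned}\tag{8}$$

*Entropy.* The class $\mathcal F_r$ has radius at most $3\sqrt r$ in $L^2(P)$. We cover it by Maurey's sampling method [15]. Fix $\psi_s\in\mathcal F_r$ and an integer $N\ge1$, and put $u=L/N$. Draw $N$ labelled points from $\omega$ with replacement, and let $\tilde z,\tilde\delta$ be the corresponding averages. By Bernstein's inequality and a union bound over $\mathcal Y\times[K]$, some draw satisfies
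$$|\tilde z-z|+|\tilde\delta-\delta|\le C_1(\sqrt{u\delta}+u)\quad\text{on }\mathcal Y\times[K].$$
For this draw, $\tilde\delta+u$ and $\delta+u$ are within universal factors of each other. So, for suitable universal $C_2,C_3$, the function
$$\tilde\psi=\min_l\Big\{\tilde z+s\tilde\delta+C_2\big(\sqrt{u\tilde\delta}+u\big)\Big\}$$
satisfies $0\le\tilde\psi-\psi_s\le C_3(\sqrt{u\delta_s}+u)$ on $\mathcal Y$.

Replace $\tilde\psi$ by zero wherever $|\tilde\psi|\le(3+2C_3)u$. At points where $\delta_s\le u$, this replacement occurs and the error is at most $3\delta_s\le3\sqrt{u\delta_s}$. At the other points, the error is at most $C\sqrt{u\delta_s}$. The $L^2(P)$ error is thus at most $C\sqrt{Lr/N}$. There are at most $(J+1)(2tK)^N$ approximants, so the covering numbers satisfy
$$\log\mathcal N(\mathcal F_r,L^2(P),\xi)\le CrL^2/\xi^2,\qquad0<\xi\le3\sqrt r.$$

*Chaining.* The class $\mathcal F_r$ is invariant under the swaps $X_i\leftrightarrow X'_i$. Given the unordered pairs, $(\mu'_t-\mu_t)\psi$ is therefore a Rademacher process. Dudley's bound, truncated at $\sqrt{r/t}$, gives
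$$(\mathbb ES_r^2)^{1/2}\le C\sqrt{\frac rt}+\frac C{\sqrt t}\int_{\sqrt{r/t}}^{3\sqrt r}\frac{L\sqrt r}\xi\,d\xi\le CL^2\sqrt{\frac rt}.$$
There are $O(L)$ possible values of $r$. Summing the right side of (8) over them yields $CL^6/(\eta t)$. □

### Proof of Lemma 2

For $\lambda\in[0,1]$, let
$$Q_\lambda(x,y)=D(x,y)+\lambda v(x)v(y)\big(2\Phi^*(x,y)-1\big).$$
Then $|Q_\lambda|\le2$ and
$$U_t^{Q_\lambda}(\sigma)-U_t^{Q_\lambda}(\sigma^*)=U_t^D(\sigma)-U_t^D(\sigma^*)-\lambda\hat d_t(\sigma).$$
The same identity holds for population risks. Set $\lambda_m=4\eta$ and $\lambda_{t+1}=\lambda_t+2\eta_t/(t+1)$. Since $1/(\sqrt t\,(t+1))\le2(t^{-1/2}-(t+1)^{-1/2})$, we have
$$\sum_{t\ge m}\frac{2\eta_t}{t+1}\le4\eta.\tag{9}$$
In particular, $\lambda_t\le8\eta\le1$.

Let $\sigma$ minimize $U_t^{Q_{\lambda_t}}$, and extend it greedily for $Q_{\lambda_{t+1}}$. By (1),
$$-R_{t+1}(\lambda_{t+1})\le-R_t(\lambda_t)-(\lambda_{t+1}-\lambda_t)\mathbb E\hat d_t(\sigma)+\frac2{t+1}\big\{\eta_t\mathbb E\hat d_t(\sigma)+\Gamma_t(\eta_t)\big\}.$$
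The terms in $\hat d_t$ cancel. Summation gives $R_m(4\eta)\le R_T(8\eta)+\overline\Gamma$ for every $T\ge m$.

It remains to check that $\limsup_TR_T(\lambda)\le\Psi_v(\lambda)$. This follows once we know that, for every bounded symmetric $Q$,
$$\liminf_T\mathbb E\min_\sigma U_T^Q(\sigma)\ge\inf_f\mathbb E[Q(X,X')\Phi_f(X,X')].$$
Both sides are 1-Lipschitz in $Q$ for the $L^1(\mu^{\otimes2})$ norm. We may thus suppose that $Q$ is constant on the products of cells $S$ of a finite partition, each of positive mass. Since $\mu$ is atomless, for any $\sigma$ there is an $f$ with the same label proportions in each sampled cell. The two risks then differ by at most $2\|Q\|_\infty(\sum_S|\mu_T(S)-\mu(S)|+1/T)$, whose expectation tends to zero. □

### Proof of Theorem 3

Take $\eta=\lambda/8$, with $v\equiv1$ in part (b). Put
$$R=R_m(4\eta),\qquad Z=3\{\Psi_v(\lambda)+2\overline\Gamma\}.$$
Since $t\eta_t^2=m\eta^2$, Lemma 1 gives $\overline\Gamma\le\mathcal E_m$ in part (a), and $\overline\Gamma\le C\log^6(Km)/(\eta m)$ in part (b). So $Z$ obeys the asserted bounds.

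*Step 1: the labelled sample.* For $m\le t\le2m$, evaluate $U_t^D$, $G_t^D$ and $\hat d_t$ at $(\hat\sigma_1,\dots,\hat\sigma_t)$, and let $y_t=\mathbb EU_t^D-W(f^*)$. As $R_t(4\eta)\le R$, we have $4\eta\,\mathbb E\hat d_t\le y_t+R$. Identity (1) then gives
$$y_{t+1}+R\le\Big(1+\frac{2\eta_t}{4\eta(t+1)}\Big)(y_t+R)+\frac{2\Gamma_t(\eta_t)}{t+1}.$$
Now $y_m=-R_m(0)\in[-R,0]$, and the product of the factors is at most $3$ by (9). With Lemma 2, we get
$$y_{2m}+R\le Z,\qquad4\eta\,\mathbb E\hat d_{2m}\le Z.\tag{10}$$

*Step 2: pairs within the second block.* The number $y_{2m}$ is the average, over $i<j\le2m$, of
$$\mathbb E[D(X_i,X_j)\mathbb I\{\hat\sigma_i=\hat\sigma_j\}]-W(f^*).$$
The average over $i<j\le m$ is $y_m\ge-R$. The average over $i\le m<j$ is at least $y_m+\mathbb EG_m^D$, because the label of $X_j$ costs at least as much against the first block as the best label does. Moreover,
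$$y_{m+1}\ge-R_{m+1}(0)\ge-R_m(0)=y_m,$$
so $\mathbb EG_m^D\ge0$ by (1). This second average is therefore also at least $-R$. The pairs $m<i<j$ form at least one sixth of all pairs. By (10), their average $\bar y$ satisfies $\bar y\le6Z$.

*Step 3: the output partition.* From here on, $i$ and $j$ range over $\{m+1,\dots,2m\}$. Define
$$M_j(x,l)=\frac1m\sum_{m<i<j}\Big(\int D(x,y)\mathbb I\{g_i(y)=l\}\,\mu(dy)-D(x,X_i)\mathbb I\{\hat\sigma_i=l\}\Big),$$
$$\Delta=\frac1m\sum_j\mathbb E\int M_j(x,g_j(x))\,\mu(dx).$$
Each $g_j$ depends only on $X_1,\dots,X_{j-1}$. Hence $M_j(x,l)$ is a sum of martingale differences, and the average over $i\ne j$ of
$$\mathbb E\iint D(x,y)\mathbb I\{g_i(x)=g_j(y)\}\,\mu(dx)\mu(dy)$$
equals $W(f^*)+\bar y+2m\Delta/(m-1)$.

Let $p(x,y)$ be the probability that the last step of the rule uses the same index at $x$ and $y$. The interval containing a fixed $x$ has expected mass at most $2/(m+1)$, by exchangeability on each side of $x$. So $\int p(x,y)\,\mu(dy)\le3/m$.

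Given that the two indices differ, they form a uniform pair of distinct indices. Given that they coincide, their common value is uniform. For fixed $g_{m+1},\dots,g_{2m}$, the probabilities of $\hat f_n(x)=\hat f_n(y)$ in these two cases differ by at most
$$b(x)=\frac1{m(m-1)}\sum_{i\ne j}\mathbb I\{g_i(x)\ne g_j(x)\}.$$
It follows that
$$\mathbb E\Lambda(\hat f_n)\le6Z+4\Delta_++\frac3m\,\mathbb E\int b\,d\mu.\tag{11}$$

*Step 4: part (a).* For a permutation $\pi$, let $e_1(\pi)$ and $e_2(\pi)$ be the averages of $v(X_k)\mathbb I\{\hat\sigma_k\ne\pi(\sigma_k^*)\}$ over $k\le m$ and over $m<k\le2m$. Let $\hat\pi$ minimize $e_1$, and let $\pi'$ minimize $e_1+e_2$, with minimum value $e$.

On $\Omega_m$, Lemma 3 gives $e\le16\hat d_{2m}/\tau$. If $\hat\pi=\pi'$, then $e_2(\hat\pi)\le e$. Otherwise the permutations disagree on a whole cell, so $\tau/2\le e_1(\hat\pi)+e_1(\pi')\le2e$, and $e_2(\hat\pi)\le1\le4e/\tau$. In both cases, $e_2(\hat\pi)\le64\hat d_{2m}/\tau^2$ on $\Omega_m$.

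Put $f^\circ=\hat\pi\circ f^*$, $q(x)=m^{-1}\sum_j\mathbb I\{g_j(x)\ne f^\circ(x)\}$ and $w=\eta v$. The labelling $f^\circ$ depends only on the first block. By (10),
$$\mathbb E\int wq\,d\mu=\eta\,\mathbb Ee_2(\hat\pi)\le16Z/\tau^2+\mathcal E_m.$$
For the same reason, $\mathbb EM_j(x,f^\circ(x))=0$. Also,
$$M_j(x,g_j(x))-M_j(x,f^\circ(x))\le w(x)\mathbb I\{g_j(x)\ne f^\circ(x)\}+\Big(2\max_l|M_j(x,l)|-w(x)\Big)_+.$$
Azuma's inequality and (4) give $\Delta\le\mathbb E\int wq\,d\mu+\mathcal E_m$. Finally, $b\le2q$, so $3b/m\le wq+(6/m-w)_+$. Substitution in (11) proves part (a).

*Step 5: part (b).* Fix $x$ and put
$$\xi_i(l)=D(x,X_i)\big(\mathbb I\{\hat\sigma_i=l\}-\Phi^*(x,X_i)\big),\qquad\bar\xi_i(l)=\mathbb E[\xi_i(l)\mid X_1,\dots,X_{i-1}].$$
Since $\exp(-s-s^2)\le1-s$ for $|s|\le1/2$, the variable $\exp\{\eta(\bar\xi_i(l)-\xi_i(l))-\eta^2\xi_i(l)^2\}$ has conditional mean at most one. By Jensen's inequality,
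$$\mathbb E\max_l\sum_{m<i<j}\{\bar\xi_i(l)-\xi_i(l)-\eta\xi_i(l)^2\}\le\frac{\log K}\eta.$$
The sum $\sum_{m<i<j}(\bar\xi_i(l)-\xi_i(l))$ differs from $mM_j(x,l)$ by a centered variable that does not depend on $l$. At $l=g_j(x)$, the expectation of $\xi_i(l)^2$, integrated over $x$, is at most $\mathbb P\{\mathbb I\{\hat\sigma_i=\hat\sigma_j\}\ne\Phi^*(X_i,X_j)\}$. Therefore
$$\Delta\le2\eta\,\mathbb E\hat d_{2m}+\frac{\log K}{\eta m}.$$
Together with (10), (11) and $b\le1$, this proves part (b). □

### Proof of Theorem 4

We may suppose that $n$ is large. Under $\mathbf R(\alpha,\kappa)$,
$$\Psi_1(\lambda)\le(\kappa\lambda)^{1/(1-\alpha)}\quad(\alpha<1),\qquad\Psi_1(1/\kappa)=0\quad(\alpha=1).\tag{12}$$

**Part (b).** If $K\le n$, apply Theorem 3(b) and (12) with $\lambda=\kappa^{-1}(\log^6n/n)^{(1-\alpha)/(2-\alpha)}$. If $K>n$, use as cells the $n+1$ intervals cut by the sample. Their expected risk is at most $2/(n+1)$.

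**Part (a).** Moving half of the largest cell of $f^*$ into another cell of smallest mass raises the risk by at most $\min_k\mu(\mathcal C_k)$. It creates Rand distance at least $1/(2K^2)$. Hence every cell has mass at least
$$\tau_0=(2K^2\kappa)^{-1/\alpha}.$$
For $\alpha\le1/2$, apply Theorem 3(a) with $v\equiv1$ and $\lambda=C\sqrt{\log n/n}$. For large $C$, the second term is $O(n^{-3/2})$, and (12) gives the claim.

Now let $\alpha>1/2$. Put
$$h(x,l)=\int_{\mathcal C_l}D(x,y)\,\mu(dy),\qquad\gamma(x)=\min_{l\ne f^*(x)}h(x,l)-h(x,f^*(x)).$$
Expanding the quadratic form $W$ around $f^*$ gives
$$\Big|\Lambda(f)-2\int\{h(x,f(x))-h(x,f^*(x))\}\,\mu(dx)\Big|\le2\mu\{f\ne f^*\}^2.\tag{13}$$
Since $f^*$ is optimal and $\mu$ is atomless, (13) implies that $\gamma\ge0$ almost everywhere. We take $v=\gamma_+\le1$.

Choose a subset of $\{v\le s\}$ of mass $a\in(0,\tau_0/2]$, and move each of its points to its best alternative label. The Rand distance is at least $2a(\tau_0-a)\ge a\tau_0$. By (13), the excess risk is at most $2a(s+a)$. The margin condition yields
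$$a^{(1-\alpha)/\alpha}\le C(s+a).$$
As $(1-\alpha)/\alpha<1$, the term $Ca$ can be absorbed on the left whenever $a$ is below a constant. Consequently,
$$\mu\{v\le s\}\le Cs^{\alpha/(1-\alpha)}\ \text{ for all }s>0\quad(\alpha<1),\qquad v\ge c\ \text{ a.e.}\quad(\alpha=1).\tag{14}$$
In particular, $\int_{\mathcal C_k}v\,d\mu\ge\tau$ for all $k$, with $\tau=\tau(K,\alpha,\kappa)>0$.

By Lemma 3, any $f$ can be relabelled so that $\mu\{f\ne f^*\}\le2\kappa\Lambda(f)^\alpha/\tau_0$. Using (13) and $2\alpha>1$, we obtain
$$d_v(f)\le2\int_{\{f\ne f^*\}}v\,d\mu\le\Lambda(f)+2\mu\{f\ne f^*\}^2\le C\Lambda(f).$$
Thus $\Psi_v(\lambda)=0$ for a constant $\lambda\in(0,1]$, and Theorem 3(a) gives
$$\mathbb E\Lambda(\hat f_n)\le\frac C{\sqrt n}\int\exp(-cnv^2)\,d\mu.$$
By (14), this is at most $Cn^{-1/2-\alpha/(2-2\alpha)}=Cn^{-1/(2-2\alpha)}$ if $\alpha<1$, and at most $C\exp(-cn)$ if $\alpha=1$. □
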